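# A Single Ordering for Every Division of Scattered Data on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1949, de Bruijn and Erdős showed that 2 is the smallest mesh ratio that the initial segments of a sequence on the circle can maintain. Distributed kernel interpolation needs more: all blocks of a division must be quasi-uniform, and the block size is not known in advance. We ask whether sampling sites can be numbered so that *every* run of consecutive sites is quasi-uniform. We prove that every finite subset of $\mathbb S^d$ has an ordering whose runs exceed the mesh ratio of the whole set by at most an absolute factor, independent of the dimension. We also study the smallest mesh ratio that all long runs of an infinite sequence can maintain. It equals $(3+\sqrt5)/2$ on the circle, so the golden-angle rotation is optimal among all sequences. It is strictly larger than 2 in every dimension, and it tends to 2 as $d\to\infty$.

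## 1. Introduction

Noisy measurements at scattered sites of the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ occur in geodesy, astronomy and medical imaging. Lin, Sun and Wang [14] proposed to fit such data by *distributed kernel interpolation* (DKI). One divides the sites into $m$ blocks, interpolates on each block, and averages the interpolants. The number $m$ acts as a regularization parameter.

The analysis in [14] assumes that each block is $\tau$-quasi-uniform for some $\tau>2$. The accompanying division procedure separates the points of each block, but it comes with no bound on the holes that a block leaves. It also has to be repeated for each candidate block size. This suggests the following question.

> Can the sites be numbered, once, so that every set of consecutively numbered sites is quasi-uniform? How small can the mesh ratio of these sets be?

We call such a set a *run*. With such a numbering, every way of cutting the list into pieces of at least two sites is an admissible division. Moreover, if the sites are observed in that order, the most recent observations are quasi-uniform at every time and for every window length.

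The optimal results that we know concern initial segments. The farthest-point rule [9] keeps their mesh ratio at most 2. This value is best possible on the circle [6] and, by a theorem of Pronzato and Zhigljavsky [16], on compact Euclidean sets of positive volume. The rule gives no control of later runs.

On a torus, the runs of a Kronecker sequence are translates of its initial segments, whose quasi-uniformity was characterized by Dick et al. [7]. Adiceam and Tsokanos [1] lifted toral sequences to spheres in order to construct spiral Delone sets. These constructions choose their own sites, and their constants depend on $d$. Chung and Graham [5] solved an extremal problem for separation alone on an interval. Golden-angle orderings are used in magnetic resonance imaging because of their good runs [4, 18], but we know of no earlier proof that they have the best mesh ratio among arbitrary sequences.

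We answer the first question affirmatively for arbitrary prescribed quasi-uniform sites, with a loss that does not depend on the dimension (Theorem 3.1 and Corollary 3.2). For freely chosen sites, we answer the second question exactly on the circle and in the limit $d\to\infty$ (Theorem 2.2 and Corollary 3.3). The condition $\tau>2$ turns out to be the exact threshold: all long runs can be made $\tau$-quasi-uniform in some dimension if and only if $\tau>2$.

Section 2 introduces the extremal constant and states its lower bounds. Section 3 presents the ordering theorem and its consequences for DKI. Section 4 develops the combinatorial tools, Section 5 contains the proofs of the main results, and Section 6 gives two explicit sequences.

## 2. Mesh Ratios of Runs on Spheres

Let $\operatorname{dist}$ be the geodesic distance on $\mathbb S^d$, $d\ge1$. Write $B(z,r)$ and $\overline B(z,r)$ for the open and closed caps, and $V(r)$ for their normalized measure. The mesh norm, separation radius and mesh ratio of a set $\Lambda$ of $N\ge2$ points are
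$$
h_\Lambda=\max_{z\in\mathbb S^d}\operatorname{dist}(z,\Lambda),\qquad
q_\Lambda=\frac12\min_{x\ne y\in\Lambda}\operatorname{dist}(x,y),\qquad
\rho_\Lambda=\frac{h_\Lambda}{q_\Lambda}.
$$
The set is *$\tau$-quasi-uniform* if $\rho_\Lambda\le\tau$.

The measure $V(r)$ is proportional to $\int_0^r\sin^{d-1}t\,dt$. For $0<r\le\pi$, this integral lies between $(r/\pi)^d/d$ and $r^d/d$, and its ratio to $r^d$ is nonincreasing. Hence
$$
\Big(\frac r{\pi s}\Big)^d\le\frac{V(r)}{V(s)}\le\Big(\frac rs\Big)^d,\qquad 0<s\le r\le\pi. \tag{2.1}
$$
The closed caps of radius $h_\Lambda$ about the sites cover the sphere, and the open caps of radius $q_\Lambda$ are disjoint. Therefore
$$
h_\Lambda\ge N^{-1/d},\qquad q_\Lambda\le\pi N^{-1/d},\qquad |\Lambda\cap\overline B(z,r)|\le(1+r/q_\Lambda)^d. \tag{2.2}
$$

**Definition 2.1.** A *run* of a finite or infinite sequence $X=(x_1,x_2,\dots)$ is a set $X[a,e]=\{x_a,\dots,x_e\}$ with $a<e$. Its mesh ratio is taken to be infinite if two of its terms coincide. For infinite sequences on $\mathbb S^d$, put
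$$
\tau(X)=\limsup_{n\to\infty}\ \sup_{a\ge1}\rho_{X[a,a+n-1]},\qquad \tau_d=\inf_X\tau(X).
$$

If $\tau(X)<\infty$, then (2.2) yields constants $c_1,c_2>0$, depending on $X$, such that
$$
\operatorname{dist}(x_i,x_j)\ge c_1|i-j|^{-1/d},\qquad h_W\le c_2|W|^{-1/d} \tag{2.3}
$$
for all $i\ne j$ and all runs $W$.

Good initial segments do not imply good runs. The binary van der Corput sequence, indexed from 0, is a farthest-point sequence on $\mathbb R/\mathbb Z$. Its terms with indices $2^k-1$ and $2^k$ are $1-2^{-k}$ and $2^{-k-1}$, so it has $\tau(X)=\infty$. Our first result shows that no sequence can match, on all runs, the constant 2 available for initial segments.

**Theorem 2.2.** *On the circle,*
$$
\tau_1=\frac{3+\sqrt5}{2},
$$
*and the golden-angle rotation attains this value. For every $d\ge1$, we have $\tau_d\ge2+5^{-d}/4$.*

## 3. Distributed Kernel Interpolation on Runs

We first identify the best that any division of a given set could achieve. Let $\Lambda$ have $N\ge2$ points. For $t>0$, define
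$$
\begin{aligned}
H_\Lambda(t)&=\min\{r\in[0,\pi]:\ |\Lambda\cap\overline B(z,r)|\ge t\ \text{ for all }z\},\\
Q_\Lambda(t)&=\max\{r\in[0,\pi]:\ |\Lambda\cap B(z,r)|\le t\ \text{ for all }z\},
\end{aligned}
$$
with $H_\Lambda(t)=\pi$ if $t>N$. Both functions are nondecreasing, $H_\Lambda(1)=h_\Lambda$, and $Q_\Lambda(1)=q_\Lambda$.

Suppose that $\Lambda$ is divided into blocks $\Lambda_1,\dots,\Lambda_m$ of at least two points. A closed cap of radius $\max_jh_{\Lambda_j}$ meets every block. An open cap of radius $\min_jq_{\Lambda_j}$ meets each block at most once. Thus every division satisfies
$$
\max_jh_{\Lambda_j}\ge H_\Lambda(m),\qquad \min_jq_{\Lambda_j}\le Q_\Lambda(m). \tag{3.1}
$$
Our main theorem says that one ordering comes close to both limits for all block sizes at once. It makes no assumption on $\Lambda$.

**Theorem 3.1.** *There are constants $1\le K_d\le\exp(C\sqrt d\,\ln(2d))$, with $C$ absolute, such that the following holds. Every set $\Lambda\subset\mathbb S^d$ of $N\ge2$ points has an ordering in which each run $W$ satisfies*
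$$
h_W\le\Big(1+\frac1d\Big)H_\Lambda(K_d\,m),\qquad
q_W\ge\frac{Q_\Lambda(m/K_d)}{2(1+1/d)},\qquad\text{where } m=\frac N{|W|}. \tag{3.2}
$$

For evenly spread sites, a factor $K_d$ in the number of points costs a factor of about $K_d^{1/d}$ in distance. Since $K_d^{1/d}\to1$, we obtain two consequences.

**Corollary 3.2.** *In this ordering, every run satisfies*
$$
\rho_W\le42K_d^{2/d}\rho_\Lambda\le C_0\,\rho_\Lambda,
$$
*where $C_0$ is an absolute constant.*

The linear dependence on $\rho_\Lambda$ is necessary, because $\Lambda$ is itself a run. In particular, every $\tau$-quasi-uniform set can be divided into $C_0\tau$-quasi-uniform blocks of any prescribed sizes, each at least 2. In the terminology of [14], it is $(\nu,C_0\tau)$-decomposable for every $0<\nu<1$.

**Corollary 3.3.** *There is an absolute constant $C_1$ such that, for all $d\geq1$,*
$$
2+\frac{5^{-d}}4\le\tau_d\le2+C_1\frac{\ln(2d)}{\sqrt d}.
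$$

**Remark 3.4.** Theorem 3.1 is also useful for poorly separated sites. Suppose that every cap of measure at least $\kappa$ contains between half and twice its proportional share of $\Lambda$. Then a run of length $n\in[2K_d,(2K_d\kappa)^{-1}]$ has $h_W\le2V^{-1}(2K_d/n)$ and $q_W\ge\frac14V^{-1}(1/(2K_dn))$. By (2.1), its mesh ratio is at most $8\pi(2K_d)^{2/d}$, whatever the value of $q_\Lambda$.

**Remark 3.5.** Our values of $K_d$ and $C_0$ are far too large for numerical use, so Theorem 3.1 should be read as an existence theorem. We have not determined $\tau_d$ for any fixed $d\ge2$, nor the true rate at which it approaches 2.

We now return to interpolation. Let $\phi$ be a zonal kernel whose Fourier coefficients $\hat\phi_k$ are bounded above and below by positive multiples of $(1+k)^{-2\gamma}$, with $\gamma>d/2$. Let $\|\cdot\|_\phi$ be its native norm, and let $I_W$ denote interpolation on $W$ from the span of the kernel translates centered in $W$.

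Since all runs are available, the target may change while it is being sampled:
$$
y_i=f_i(x_i)+\varepsilon_i,\qquad\|f_i\|_\phi\le1,\qquad\|f_{i+1}-f_i\|_\infty\le v. \tag{3.3}
$$
Here the $\varepsilon_i$ are independent, with mean zero and variance at most $\sigma^2$. The method has three steps.

- *Step 1. Ordering.* Number the sites once, so that all runs are $\tau$-quasi-uniform.
- *Step 2. Interpolation on runs.* At time $k\ge mn$, cut the last $mn$ samples into runs $W_1,\dots,W_m$ of length $n$, and interpolate on each.
- *Step 3. Averaging.* Return $\overline f_{k,m,n}=m^{-1}\sum_{j=1}^mI_{W_j}\mathbf y$.

**Theorem 3.6.** *Under (3.3), for all $m\ge1$, $n\ge2$ and all times $k\ge mn$,*
$$
\mathbf E\|\overline f_{k,m,n}-f_k\|^2_{L^2(\mathbb S^d)}\le C_2\Big(n^{-2\gamma/d}+\frac{\sigma^2}m+v^2m^2n^2\Big),
$$
*where $C_2$ depends only on $\phi$, $d$ and $\tau$.*

For $v=0$, take $n=\lceil N^{d/(2\gamma+d)}\rceil$ and $m=\lfloor N/n\rfloor$. This gives the classical rate $N^{-2\gamma/(2\gamma+d)}$ of [17] on every quasi-uniform set. The rate in [14] is $N^{-2\gamma/(6\gamma+d+2)}$, under an assumption of decomposability. The better exponent comes from an $L^2$ stability estimate of a known type (compare [10]). The role of the ordering is to supply admissible blocks for all $k$, $m$ and $n$.

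## 4. Multiscale Divisions via the Local Lemma

We construct the position of each site one digit at a time. Choosing a digit is a *strong coloring* problem: every prescribed group must receive each color once, and nearby sites must receive different colors. Such colorings were studied by Alon [2] and Haxell [12], and we borrow from [2] the idea of repeated random splitting under the local lemma.

The additional difficulty here is that errors must not accumulate over an unbounded number of scales. We control a bounded range of scales probabilistically, and all larger scales by exact balance along an auxiliary linear order.

### 4.1. Two consequences of the local lemma

We use the Lovász local lemma [3] and its version for permutations [8, 11] in the following form.

**Lemma 4.1.** *Consider finitely many events in one of the following settings.*

*(a) Each event is determined by some members of a family of independent random variables. Two events are adjacent if they share a variable.*

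*(b) The $\pi_g$ are independent, uniformly random bijections between finite sets, and each event is a conjunction of conditions $\pi_g(x)=c$. Two events are adjacent if they involve a common pair $(g,x)$ or a common pair $(g,c)$.*

*Suppose that, for each event, the probabilities of the adjacent events, itself included, sum to at most $1/4$. Then with positive probability no event occurs.*

**Lemma 4.2.** *Let $\mathcal Z$ be a finite family of functions of independent random variables. Suppose that each $Z\in\mathcal Z$ is a sum of independent indicators and uses at most $R$ variables, and that each variable is used by at most $R$ members of $\mathcal Z$. Put $t=2\log_2R+3$. Then with positive probability*
$$
\tfrac12\mathbf EZ-t\le Z\le2\mathbf EZ+t\qquad\text{for all }Z\in\mathcal Z.
$$

*Proof.* If $\mu=\mathbf EZ$, then $\mathbf E2^Z\le e^\mu$ and $\mathbf E2^{-Z}\le e^{-\mu/2}$. By Markov's inequality, each of the two bounds fails with probability at most $2^{-t}$. The failure event for $Z$ therefore has probability at most $1/(4R^2)$. It is adjacent to at most $R^2$ such events, so Lemma 4.1(a) applies. ∎

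**Lemma 4.3.** *Let a finite set be partitioned into groups of $b\ge100$ points, and let $G$ be a graph on it of maximum degree at most $b/100$. The colors are $0,\dots,b-1$. Each edge forbids some pairs of colors at its endpoints, and each color of either endpoint occurs in at most three of these pairs.*

*Let $G^+$ be obtained from $G$ by joining all points within each group. Suppose that some points, called seeds, have mutual $G^+$-distance at least 4 and are already colored. Then the coloring can be completed so that each group receives every color exactly once and no edge receives a forbidden pair.*

*Proof.* Each group contains at most one seed and is $G$-adjacent to at most one seed. No edge joins two seeds. Independently in each group, assign the unused colors to the uncolored points by a uniformly random bijection.

A forbidden pair on an edge without a seed gives a *double* event, of probability at most $\eta=1/((b-1)(b-2))$. A forbidden color at a neighbor of a seed gives a *single* event, of probability at most $1/(b-1)\le b\eta$. Discard impossible events, and put $\Delta=b/100$.

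The events involving a given point have total probability at most $3b\Delta\eta$. A given pair consisting of a group and a color is involved in at most $3b\Delta$ double events and at most $\Delta$ single events. Their total probability is at most $4b\Delta\eta\le1/16$. Each event involves at most two points and two such pairs, so Lemma 4.1(b) applies. ∎

### 4.2. Nested colorings

Fix an integer $p\ge2$, and put
$$
b=10^6p^3,\qquad w=b^{13},\qquad A=w^p. \tag{4.1}
$$
Let $M$ be a positive integer with $2M\le A^{p-1}$, and let $\Lambda$ be a linearly ordered set of $N$ elements. Call a family of subsets of $\Lambda$ *sparse* if each member is a union of at most $M$ intervals and each point belongs to at most $M$ members.

**Proposition 4.4.** *For $1\le j\le J$, let $\mathcal T_j$ and $\mathcal U_j$ be sparse families with*
$$
|T|=A^{j+1}\quad(T\in\mathcal T_j),\qquad |U|\le A^{j-1}\quad(U\in\mathcal U_j).
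$$
*Let $G_j$ be a graph on $\Lambda$ such that the neighborhood of each point is contained in a member of $\mathcal U_j$. Then there are maps $a_j:\Lambda\to\{0,\dots,A^j-1\}$, $0\le j\le J$, with $a_{j-1}=\lfloor a_j/A\rfloor$ and the following properties. We call $a_j(x)$ the address of $x$, and the $A^j$ fibers of $a_j$ the cells of level $j$.*

*(i) Each cell of level $j$ has $\lfloor N/A^j\rfloor$ or $\lceil N/A^j\rceil$ points.*

*(ii) Each cell of level $j\geq1$ meets every member of $\mathcal T_j$.*

*(iii) If $xy$ is an edge of $G_j$, then $|a_j(x)-a_j(y)|\ge2$.*

*Proof.* A *split with base $\beta$* is the following operation. Cut each current cell, in the given order, into consecutive groups of $\beta$ points, and fill the last group with dummy points if necessary. Color each group bijectively with $0,\dots,\beta-1$. A point with address $a$ and color $c$ receives the new address $\beta a+c$, and the dummies are discarded. Starting from $a_0=0$, we pass from $a_k$ to $a_{k+1}$ by a split with base $A/b$ followed by a split with base $b$.

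*Balance on intervals.* If an initial segment of $\Lambda$ has $u$ points in a cell, it has $\lfloor u/\beta\rfloor$ or $\lceil u/\beta\rceil$ points in each child of that cell. By iteration, an initial segment $I$ has $\lfloor|I|/A^k\rfloor$ or $\lceil|I|/A^k\rceil$ points in each cell $\Gamma$ of level $k$. This proves (i). It also shows that, however the colors are chosen,
$$
\big||S\cap\Gamma|-A^{-k}|S|\big|\le2M \tag{4.2}
$$
for every union $S$ of at most $M$ intervals.

*The induction hypothesis.* Call the members of $\mathcal T_{k+s}$ and $\mathcal U_{k+s}$ *active at level $k$* if $1\le s\le p$ and $k+s\le J$. We maintain
$$
|T\cap\Gamma|\ge\tfrac12(Aw)^s,\qquad|U\cap\Gamma|\le2(A/w)^s \tag{4.3}
$$
for all active $T\in\mathcal T_{k+s}$, $U\in\mathcal U_{k+s}$ and all cells $\Gamma$ of level $k$. For $k=0$, this follows from $w^s\le A$.

For $s=p$, (4.3) holds automatically at every level. Indeed, (4.2) gives
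$$
|T\cap\Gamma|\ge A^{p+1}-2M\ge\tfrac12(Aw)^p,\qquad |U\cap\Gamma|\le A^{p-1}+2M\le2(A/w)^p.
$$
Thus a set satisfies (4.3) when it first becomes active, regardless of earlier choices.

Assume (4.3) at a level $k<J$. By (4.2), each active set has at most $2A^{p+1}$ points in each cell. Put $R=A^{p+2}$ and $t=2\log_2R+3$. Since $\log_2b\le12p$ and $p+2\le2p$, we have $t\le624p^3+3$, and hence
$$
3(t+1)\le b/100. \tag{4.4}
$$

*The first split.* Color the groups of size $A/b$ by independent uniform bijections. For an active set $S$ and a child $\Gamma'$ of $\Gamma$, the number $|S\cap\Gamma'|$ is a sum of independent indicators with mean $(b/A)|S\cap\Gamma|$. It depends on at most $2A^{p+1}\le R$ groups. Each group affects at most $2pM(A/b)^2\le R$ of these numbers. By Lemma 4.2, we can choose the colors so that, for all active sets and all children,
$$
|U\cap\Gamma'|\le\frac{4b}w(A/w)^{s-1}+t\le(A/w)^{s-1}+t, \tag{4.5}
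$$
$$
|T\cap\Gamma'|\ge\frac{bw}4(Aw)^{s-1}-t\ge w(Aw)^{s-1}. \tag{4.6}
$$
For $s\ge2$, the right side of (4.5) is at most $2(A/w)^{s-1}$, because $t\le w\le A/w$. This is the upper bound required at level $k+1$, and further splitting preserves it.

*Seeds for the second split.* Let $a'$ be the address after the first split. Let $G$ consist of the edges $xy$ of $G_{k+1}$ with $|a'(x)-a'(y)|\le1$. By (4.5) with $s=1$ and by (4.4), its maximum degree is at most $3(t+1)\le b/100$. Form the groups of size $b$, with dummies isolated in $G$, and define $G^+$ as in Lemma 4.3. A ball of radius $r$ in $G^+$ contains at most $(2b)^r$ points.

Independently mark each point of $\Lambda$ with probability $\frac12(2b)^{-3}$, and give each marked point a uniformly random color. A marked point becomes a seed if no other marked point lies within $G^+$-distance 3. A given point becomes a seed of a given color with probability at least
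$$
\tfrac12(2b)^{-3}\cdot\tfrac12\cdot b^{-1}=\tfrac12(2b)^{-4}.
$$

For each active $T\in\mathcal T_{k+s}$ and each $\Gamma'$, fix in advance a maximal subset $T'\subset T\cap\Gamma'$ whose points have mutual $G^+$-distance greater than 6. Then $|T'|\ge(2b)^{-6}|T\cap\Gamma'|$. For a color $c$, let $Z$ count the seeds of color $c$ in $T'$. The balls of radius 3 about the points of $T'$ are disjoint, so $Z$ is a sum of independent indicators. By (4.6),
$$
\mathbf EZ\ge\tfrac12(2b)^{-10}w(Aw)^{s-1}=2^{-11}b^3(Aw)^{s-1}.
$$
Each $Z$ depends on the choices at no more than $2A^{p+1}(2b)^3\le R$ points. Each point affects at most $(2b)^3pMb\le R$ of the counts. Lemma 4.2 therefore gives a choice of seeds for which all counts satisfy
$$
Z\ge2^{-12}b^3(Aw)^{s-1}-t\ge(Aw)^{s-1}. \tag{4.7}
$$

*Completing the second split.* On an edge $xy$ of $G$, forbid the pairs $(c,c')$ with
$$
|ba'(x)+c-ba'(y)-c'|\le1.
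$$
Keep only the colors of the seeds, and complete them by Lemma 4.3. This defines $a_{k+1}$.

Property (iii) holds on the edges of $G$ by construction. On the other edges of $G_{k+1}$, the new addresses differ by at least $b+1$. By (4.7), each cell of level $k+1$ contains at least $(Aw)^{s-1}$ points of each active $T\in\mathcal T_{k+s}$. For $s=1$ this is (ii), and for $s\ge2$ it gives the lower bound in (4.3) at level $k+1$. The induction is complete. ∎

### 4.3. Caps as unions of intervals

Any two half-open dyadic cubes in $\mathbb R^{d+1}$ are nested or disjoint. A finite set $\Lambda\subset\mathbb S^d$ therefore has a linear order in which its intersection with each dyadic cube is an interval. We call it a *dyadic order*.

**Lemma 4.5.** *Give $\Lambda$ a dyadic order, and put $M=(26d^2)^{2d}$. For each $r>0$, there is a sparse family $\mathcal F(r)$ such that every $z\in\mathbb S^d$ has a member $S\in\mathcal F(r)$ with*
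$$
\Lambda\cap\overline B(z,r)\subset S\subset B(z,(1+1/d)r). \tag{4.8}
$$
*Moreover, every member satisfies (4.8) for some $z$.*

*Proof.* Choose a dyadic side length $\delta$ with
$$
\frac r{8d\sqrt{d+1}}<\delta\le\frac r{4d\sqrt{d+1}}.
$$
Call the nonempty intersections of $\mathbb S^d$ with dyadic cubes of this side *tiles*. A tile has geodesic diameter at most $\frac\pi2\delta\sqrt{d+1}<r/(2d)$.

For a tile $E$, let $E^*$ be the union of the tiles at distance at most $r$ from $E$. Then $S=\Lambda\cap E^*$ satisfies (4.8) for every $z\in E$. The number of tiles in $E^*$ is at most
$$
(2r/\delta+3)^{d+1}\le(16d\sqrt{d+1}+3)^{d+1}\le M.
$$
By symmetry, each tile lies in at most $M$ of the sets $E^*$. The sets $\Lambda\cap E^*$ form the required family. ∎

## 5. Proofs

We begin with the upper bounds, and abbreviate $H=H_\Lambda$, $Q=Q_\Lambda$ and $K=K_d$.

**Proof of Theorem 3.1.** Take $p=\lceil\sqrt d\,\rceil+1$ in (4.1), take $M$ from Lemma 4.5, and put
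$$
K=2A^2=2(10^6p^3)^{26p}.
$$
Then $\ln K=O(\sqrt d\,\ln(2d))$. Since $p(p-1)\ge d$ and $b\ge10^6d^{3/2}$, we also have $A^{p-1}\ge b^{13d}\ge2M$.

Give $\Lambda$ a dyadic order, and choose $J$ with $A^J\ge N$. For $1\le j\le J$, define the following objects.

- If $A^{j+1}\le N$, each member of $\mathcal F(H(A^{j+1}))$ has at least $A^{j+1}$ points. Keep the first $A^{j+1}$ points of each member, and call the resulting sparse family $\mathcal T_j$. If $A^{j+1}>N$, let $\mathcal T_j$ be empty.
- Put $r_j=Q(A^{j-1})/(1+1/d)>0$ and $\mathcal U_j=\mathcal F(r_j)$. By (4.8), its members have at most $A^{j-1}$ points.
- Let $G_j$ join distinct points at distance at most $r_j$. By (4.8), each neighborhood lies in a member of $\mathcal U_j$.

Apply Proposition 4.4. By (i), the map $a_J$ is injective. Number the sites by increasing values of $a_J$. At every level, the cells then occupy consecutive stretches of the list, in the order of their addresses. Let $W$ be a run of length $n$, and put $m=N/n$.

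*Mesh norm.* If $Km>N$, there is nothing to prove. Otherwise choose $j\ge1$ with $A^{j-1}<2m\le A^j$. Then $A^{j+1}<Km\le N$. The cells of level $j$ are nonempty and have at most $\lceil n/2\rceil$ points. Since $2\lceil n/2\rceil-1\le n$, the run $W$ contains a whole cell. By (ii) and (4.8), this cell meets every cap of radius $(1+1/d)H(A^{j+1})$. This proves the first inequality in (3.2).

*Separation radius.* Choose $j\ge0$ with $A^j\le m<A^{j+1}$. If $j=0$, then $m/K<1$ and $Q(m/K)=0$. If $j\ge1$, every cell of level $j$ has at least $n$ points. Thus $W$ lies in one cell or in two cells with consecutive addresses. By (iii), it contains no edge of $G_j$, so $2q_W>r_j$. Since $A^{j-1}>m/K$, the second inequality in (3.2) follows. ∎

**Proof of Corollary 3.2.** Let $t\ge1$ and $r=\pi t^{1/d}h_\Lambda$. The cap $B(z,r)$ is covered by the closed caps of radius $h_\Lambda$ centered in $\Lambda\cap\overline B(z,r+h_\Lambda)$. If $r\le\pi$, then (2.1) shows that there are at least $t$ such centers. Hence
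$$
H(t)\le(1+\pi)t^{1/d}h_\Lambda,
$$
and this is trivially true if $r>\pi$. The last two inequalities in (2.2) give $Q(t)\ge(t^{1/d}-1)q_\Lambda$ for $0<t\le N$. Inserting these bounds in (3.2), and using $q_W\ge q_\Lambda$, we get
$$
h_W\le2(1+\pi)(Km)^{1/d}h_\Lambda,\qquad
q_W\ge q_\Lambda\max\Big\{1,\frac{(m/K)^{1/d}-1}4\Big\}\ge\frac{(m/K)^{1/d}}5q_\Lambda.
$$
Thus $\rho_W\le10(1+\pi)K^{2/d}\rho_\Lambda\le42K^{2/d}\rho_\Lambda$. Finally, $\sup_dK_d^{2/d}<\infty$. ∎

**Proof of Corollary 3.3.** The lower bound is part of Theorem 2.2. For the upper bound, take $N$-point sets $\Lambda_N$ whose normalized counting measures converge to the normalized surface measure, uniformly over caps. Independent uniform samples have this property almost surely. For fixed $0<t<1$, both $H_{\Lambda_N}(tN)$ and $Q_{\Lambda_N}(tN)$ then tend to $V^{-1}(t)$.

Order each $\Lambda_N$ by Theorem 3.1. Along a diagonal subsequence, the $i$th site converges to a point $x_i$ for every $i$. Mesh norm and separation radius are continuous functions of an $n$-tuple of points. Hence each run $W$ of $X=(x_i)$ of length $n>K$ satisfies
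$$
\rho_W\le2\Big(1+\frac1d\Big)^2\frac{V^{-1}(K/n)}{V^{-1}(1/(Kn))}.
$$
Since $V(r)/r^d$ has a positive limit as $r\to0$,
$$
\tau(X)\le2(1+1/d)^2K^{2/d}=2+O\big(\ln(2d)/\sqrt d\,\big).\qquad∎
$$

The lower bounds rest on one observation. The mesh norm of a growing run can drop appreciably only at rare times. At all other times, the new point must fall deep inside a hole. The next lemma shows that a typical point does so for a whole range of window lengths, both forward and backward in time.

**Lemma 5.1.** *Suppose that $\tau(X)<1+\lambda$, and fix an integer $L\ge2$. Call an index $i\in(2Ln,4Ln]$ regular if*
$$
\operatorname{dist}(z,Y)\le\frac{1+\lambda}2\operatorname{dist}(x_i,Y)\qquad\text{for all }z\in\overline B(x_i,h_Y) \tag{5.1}
$$
*whenever $Y=X[i-\ell,i-1]$ or $Y=X[i+1,i+\ell]$ with $n\le\ell\le Ln$. As $n\to\infty$, all but $O(\sqrt n)$ of these indices are regular.*

*Proof.* Implied constants may depend on $X$, $\lambda$ and $L$. Choose $\tau$ with $\tau(X)<\tau<1+\lambda$, and put $\eta=\ln((1+\lambda)/\tau)$ and $u=\lceil\sqrt n\,\rceil$. Let $n$ be so large that $n-u\ge n/2$ and all runs of length at least $n/2$ are $\tau$-quasi-uniform. Define
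$$
g(a,i)=\ln\frac{h_{X[a,i-1]}}{h_{X[a,i]}}\ge0.
$$
For fixed $a$, the sum of $g(a,i)$ over $n-u\le i-a\le Ln+u$ telescopes. By (2.2) and (2.3), it is $O(1)$. Summing over $a\le4Ln$, we see that all but $O(\sqrt n)$ indices $i\in(2Ln,4Ln]$ satisfy
$$
\sum_{\ell=n-u}^{Ln+u}g(i-\ell,i)\le\eta u. \tag{5.2}
$$

Fix such an $i$, fix $\ell\in[n,Ln]$, and let $Y=X[i-\ell,i-1]$. Put $r=c_2(n/2)^{-1/d}$, which bounds the mesh norm of every run of length at least $n/2$. By (2.3), the indices of two terms in $\overline B(x_i,2r)$ differ by at least $(c_1/(4r))^d$. This is a constant multiple of $n$, so it exceeds $2u$ for large $n$. Consequently, the set
$$
X[i-\ell',i-1]\cap\overline B(x_i,2r)
$$
is constant for $\ell'\in[\ell-u,\ell]$ or constant for $\ell'\in[\ell,\ell+u]$. By (5.2), some $\ell'$ in that range has $g(i-\ell',i)\le\eta$. Put $Y'=X[i-\ell',i-1]$.

For $z\in\overline B(x_i,r)$, the nearest points of both $Y$ and $Y'$ lie in $\overline B(x_i,2r)$. Thus $\operatorname{dist}(z,Y)=\operatorname{dist}(z,Y')$, and this holds in particular for $z=x_i$. It follows that
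$$
\operatorname{dist}(z,Y)\le h_{Y'}\le e^\eta h_{Y'\cup\{x_i\}}\le(1+\lambda)q_{Y'\cup\{x_i\}}\le\frac{1+\lambda}2\operatorname{dist}(x_i,Y).
$$
For $Y=X[i+1,i+\ell]$, repeat the argument with $\ln(h_{X[i+1,e]}/h_{X[i,e]})$, which telescopes in $i$ for fixed $e$. This excludes another $O(\sqrt n)$ indices. ∎

**Proof of Theorem 2.2.** *The circle.* Example 1 below shows that $\tau_1\le(3+\sqrt5)/2$. For the converse, let $\tau(X)<1+\lambda$, and fix an integer $L\ge\max\{2,2c_2/c_1\}$.

Let $i$ be regular, and let $Y$ be one of the runs in Lemma 5.1. Suppose that $x_i$ cuts a gap of $Y$ into arcs of lengths $s$ and $s'$. Applying (5.1) at the midpoint of the gap gives
$$
\max\{s,s'\}\le\lambda\min\{s,s'\}. \tag{5.3}
$$

We next find a run whose first and last terms are neighbors on the circle and have regular indices. For $k\in(3Ln,4Ln]$, let $x_{i(k)}$ be a point of $X[k-Ln,k-1]$ nearest to $x_k$. Their distance is at most $c_2/(Ln)$, so (2.3) gives
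$$
2n\le k-i(k)\le Ln.
$$
If $i(k)=i(k')$ and $k\ne k'$, then $\operatorname{dist}(x_k,x_{k'})\le2c_2/(Ln)$, and hence $|k-k'|\ge n$. The map $k\mapsto i(k)$ is therefore at most $L$-to-one. There are $Ln$ values of $k$ and only $O(\sqrt n)$ irregular indices. For large $n$, we can thus choose $k$ so that both $k$ and $i=i(k)$ are regular.

The points $x_i$ and $x_k$ are neighbors in $X[i,k]$. Let $s_2$ be the length of the gap between them, and let $s_1$ and $s_3$ be the lengths of the other gaps at $x_i$ and $x_k$, respectively. Apply (5.3) to the insertion of $x_i$ into $X[i+1,k]$, and of $x_k$ into $X[i,k-1]$. This gives
$$
s_1\le\lambda s_2,\qquad s_3\le\lambda s_2.
$$
Apply it also to the insertion of each of the two points, separately, into $X[i+1,k-1]$. This gives
$$
s_2+s_3\le\lambda s_1,\qquad s_1+s_2\le\lambda s_3.
$$
Adding the last two inequalities shows that $\lambda>1$, and then
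$$
2s_2\le(\lambda-1)(s_1+s_3)\le2\lambda(\lambda-1)s_2.
$$
Thus $\lambda^2-\lambda\ge1$, so $1+\lambda\ge(3+\sqrt5)/2$. Letting $1+\lambda$ decrease to $\tau(X)$ proves the claim.

*Arbitrary dimension.* Put $\lambda=1+5^{-d}/4$, and suppose that $\tau(X)<1+\lambda$. Choose $L\geq2$ with $c_2L^{-1/d}<\frac34c_1$. For large $n$, take a regular index $i$, and put
$$
\delta(\ell)=\operatorname{dist}(x_i,X[i-\ell,i-1]),\qquad n\le\ell\le Ln.
$$
This function is nonincreasing, and (2.3) gives $\delta(n)>\frac43\delta(Ln)$.

Suppose that $\delta(\ell)<\delta(\ell-1)$, and let $Y=X[i-\ell,i-1]$. Then $x_{i-\ell}$ has distance $\delta(\ell)$ from $x_i$, and all other points of $Y$ have distance at least $\delta(\ell-1)$. Prolong the geodesic from $x_{i-\ell}$ through $x_i$ by the length $(\delta(\ell-1)-\delta(\ell))/2$, and call its endpoint $z$. By the triangle inequality,
$$
\operatorname{dist}(z,Y)=\tfrac12\big(\delta(\ell-1)+\delta(\ell)\big).
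$$
In particular, $\operatorname{dist}(z,x_i)\le\operatorname{dist}(z,Y)\le h_Y$. Hence (5.1) applies and yields $\delta(\ell-1)\le\lambda\delta(\ell)$.

List the distinct values of $\delta$ as $\delta_0<\delta_1<\cdots$, and let $k$ be the first index with $\delta_k>\frac43\delta_0$. The preceding paragraph gives $\lambda^k>4/3$. On the other hand, $\delta_0,\dots,\delta_{k-1}$ are the distances from $x_i$ to $k$ different points of $W=X[i-Ln,i-1]$. Since $\delta_0\le h_W\le3q_W$, these points lie in $\overline B(x_i,4q_W)$. By (2.2), $k\le5^d$. Therefore $\lambda^k\le e^{1/4}<4/3$, a contradiction. ∎

**Proof of Theorem 3.6.** In this proof, $C$ depends only on $\phi$, $d$ and $\tau$. For a $\tau$-quasi-uniform set $W$, the estimate of Narcowich, Sun, Ward and Wendland [15, Theorem 5.5] gives
$$
\|f-I_Wf\|_{L^2}\le Ch_W^\gamma\|f\|_\phi \tag{5.4}
$$
for every $f$ in the native space.

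Let $|W|=n$, $q=q_W$ and $\mathbf c\in\mathbb R^W$. Fix a smooth function $\chi$ that equals 1 near 0 and vanishes on $[1,\infty)$, and put
$$
u=\sum_{x\in W}c_x\,\chi(\operatorname{dist}(\cdot,x)/q).
$$
The summands live on disjoint open caps. For a fixed integer $l\ge\gamma$, we therefore have $\|u\|^2_{L^2}\le Cq^d|\mathbf c|^2$ and $\|u\|^2_{H^l}\le Cq^{d-2l}|\mathbf c|^2$. Hölder's inequality for the Fourier coefficients gives $\|u\|_\phi^2\le Cq^{d-2\gamma}|\mathbf c|^2$. Since $I_W\mathbf c=I_Wu$, (5.4) and (2.2) imply
$$
\|I_W\mathbf c\|_{L^2}^2\le Cn^{-1}|\mathbf c|^2. \tag{5.5}
$$

Put $e_i=f_i(x_i)-f_k(x_i)$, so that $|e_i|\le vmn$ for the samples in use. Then
$$
\overline f_{k,m,n}-f_k=\frac1m\sum_j(I_{W_j}f_k-f_k)+\frac1m\sum_jI_{W_j}\mathbf e+\frac1m\sum_jI_{W_j}\boldsymbol\varepsilon.
$$
The first term has norm at most $Cn^{-\gamma/d}$ by (5.4), and the second has norm at most $Cvmn$ by (5.5). The summands of the third are independent and have mean zero. By (5.5), its expected squared norm is at most $C\sigma^2/m$. ∎

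## 6. Explicit Examples

When the sites can be chosen freely, sequences with quasi-uniform runs can be written down directly. We verify two of them analytically.

**Example 1: the golden angle.** Identify the circle with $\mathbb R/\mathbb Z$, and put $x_i=i\theta$ with $\theta=(\sqrt5-1)/2$. Every run is a rotation of an initial segment. It is classical that each new point cuts a longest existing gap in the proportion $\theta:\theta^2$ [13, Section 6.4]. Every current gap was therefore cut from a gap at least as long as the current longest one, and it received at least the fraction $\theta^2$ of that gap. Hence every run has mesh ratio at most $\theta^{-2}=(3+\sqrt5)/2$.

**Example 2: a folded Kronecker sequence.** This example is a variant of the lifting idea in [1]. Let $\alpha\in\mathbb R^d$ be badly approximable, meaning that $k\alpha$ has distance at least $ck^{-1/d}$ from $\mathbb Z^d$ for all $k\ge1$. One choice is $\alpha_j=2^{j/(d+1)}$. With fractional parts taken coordinatewise, put
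$$
u_i=2\{i\alpha\}-(1,\dots,1),\qquad P_i=\big(u_i,\,(-1)^i(1-\|u_i\|_\infty)\big),\qquad x_i=P_i/\|P_i\|_2.
$$
The points $P_i$ lie on the convex surface $\|u\|_\infty+|s|=1$, whose radial projection to $\mathbb S^d$ is bi-Lipschitz. Thus
$$
\operatorname{dist}(x_i,x_j)\ge c'\|u_i-u_j\|_\infty\ge c''|i-j|^{-1/d}.
$$

The vector $2\alpha$ is also badly approximable, so its first $n$ multiples are $O(n^{-1/d})$-dense in the torus [7]. In a run of length $n$, the indices of either parity give a translate of at least $\lfloor n/2\rfloor$ such multiples. The corresponding $u_i$ are therefore $O(n^{-1/d})$-dense in $[-1,1]^d$. Each half of the surface is a Lipschitz graph over this cube, so the run has mesh norm $O(n^{-1/d})$.

All runs of this sequence are thus quasi-uniform, with a constant depending on $d$ and $\alpha$. It can be used in Theorem 3.6 for an unending stream of observations. For $\sigma\le1$ and $0<v\le1$, take $n$ of order $v^{-d/(3\gamma+d)}$ and $m$ of order $n^{2\gamma/d}$. The mean squared error is then $O(v^{2\gamma/(3\gamma+d)})$ at every time $k\ge mn$.
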